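\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Rate-Optimal Black-Box Lower Bounds for\\ R\'enyi Differential Privacy at Every Privacy Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a statistical lower bound for the R\'enyi divergence of two output distributions from $n$ draws of each. It keeps its confidence level for every $n$, every pair of distributions and all orders $\lambda>1$ simultaneously. For algorithms with $k$ outputs and a bounded density ratio, we determine up to constants the smallest violation of a claimed privacy level $\ve$ that a black-box method can expose. The answer has four regimes, ranging from $k^{3/4}/n$ to $\sqrt{\ve/n}$ when $k\le n$, and our bound attains it without tuning. For Nikol'ski densities that may vanish and have unbounded support, the same construction attains the exact optimal rate up to smoothness two, and the optimal exponent for every smoothness. For unbounded ratios of Gaussian type, the guarantees persist up to an arbitrarily small power of $n$.
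\end{abstract}

\section{Introduction}

Differential Privacy (DP) \cite{Dwork2006} limits the influence of one person's data on the output of a randomized algorithm. Its relaxation R\'enyi Differential Privacy (RDP) \cite{Mironov2017} admits Gaussian noise and composes well, and many guarantees are now stated in this form. Since proofs and implementations can be wrong, it is useful to check such guarantees from outputs alone. For standard DP, output-based methods were developed in \cite{StatDP,Sniper,Askin2022}.

For RDP, the black-box problem was taken up by Kutta, Askin and Dunsche \cite{KAD}. They subtract a normal quantile from a regularized plug-in estimate of the R\'enyi divergence. Their main theorem asserts that the result is a lower bound with asymptotic confidence $1-\alpha$, for one order $\lambda$ and for densities that are smooth or live on a fixed finite set. It makes no claim about how close this bound is to the truth. Later work gave finite-sample bounds for a variational proxy of the divergence \cite{Kong2023,Kim2026}. The distance from the proxy to the divergence is not controlled there. These results therefore leave open how small a violation of RDP can be exposed with $n$ runs.

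We answer this question in both settings of \cite{KAD}. Our bound is valid without asymptotics or assumptions, and for the whole curve $\lambda\mapsto D_\lambda$ at once (Theorem \ref{T1}). For discrete algorithms it is optimal up to constants, jointly in the sample size, the number of outputs and the privacy level (Theorem \ref{T2}). For Nikol'ski densities it attains the optimal rate, with a logarithmic gap only above smoothness two (Theorem \ref{T3}). Small divergences do require a new method: we show that the theorem of \cite{KAD}, as stated, fails for a perfectly private algorithm with six outputs.

Section II formulates the problem. Section III contains the construction and the theorems, and Section IV applies them to standard algorithms. We then compare with earlier work and conclude. The proofs are in the Appendix.

\section{Preliminaries and Problem Statement}

\noindent We first recall the privacy model and then specify what we ask of a lower bound.

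\subsection{Privacy Definitions}

\noindent Let $A$ be a randomized algorithm and let $x,x'$ be adjacent databases, i.e., databases differing in one entry. We write $A(x)\sim p$ and $A(x')\sim q$, where $p,q$ are densities with respect to any common measure, which is suppressed in integrals.

\begin{definition}[R\'enyi Differential Privacy]
For $\lambda>1$ let
$$D_\lambda(p,q):=\frac1{\lambda-1}\log\int p^\lambda q^{1-\lambda}\in[0,\infty].$$
The algorithm is $(\lambda,\ve)$-RDP if $D_\lambda(p,q)\le\ve$ for all adjacent $x,x'$.
\end{definition}

\noindent The divergence is nondecreasing in $\lambda$ and cannot increase when outputs are merged into cells \cite{vEH}. If $A$ satisfies standard DP with parameter $\log R$, then
\begin{equation}\label{ratio}
R^{-1}q\le p\le Rq .
\end{equation}
An example is the Randomized Response pair $RR_\delta$, given by $p=(\frac{1+\delta}2,\frac{1-\delta}2)$ and $q=(\frac{1-\delta}2,\frac{1+\delta}2)$ with $|\delta|\le\delta_R:=\frac{R-1}{R+1}$. By convexity, $\ve_R:=D_\lambda(RR_{\delta_R})$ is the largest divergence compatible with \eqref{ratio}.

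\subsection{Problem Formulation}

\noindent Fix $x,x'$ and observe independent outputs $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$. A possibly randomized statistic $\hat\ell$ is a \emph{valid} lower bound on a class $\mathcal F$ of pairs if
$$\PR\big(\hat\ell\le D_\lambda(p,q)\big)\ge1-\alpha\quad\text{for all }(p,q)\in\mathcal F .$$
Observing $\hat\ell>\ve$ then refutes the claim of $(\lambda,\ve)$-RDP. As $\hat\ell=0$ is valid, we also need a measure of tightness.

\begin{definition}[Resolution]
A bound $\hat\ell$ has resolution $\Delta$ at level $\ve$ on $\mathcal F$ if $\PR(\hat\ell>\ve)\ge1-\alpha$ for every $(p,q)\in\mathcal F$ with $D_\lambda(p,q)\ge\ve+\Delta$.
\end{definition}

\noindent We seek a bound that is valid for \emph{all} pairs and whose resolution on $\mathcal F$ matches that of the best competitor. The competitor may know $\mathcal F$ and $\ve$, and need only be valid on $\mathcal F$.

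\section{Statistical bounds for the R\'enyi divergence}

\noindent The construction has two ingredients. In Section \ref{S31} we expand the divergence into nonnegative polynomial terms, and estimate each term with a bias that is never positive. In Section \ref{S32} we subtract an observable margin from each estimate. Section \ref{S33} states the guarantees.

\subsection{Estimation from below}\label{S31}

\noindent Put $\theta:=p/(p+q)$, with $\theta=1/2$ where $p+q=0$, and
$$g(\theta):=\theta^\lambda(1-\theta)^{1-\lambda}-\lambda\theta+(\lambda-1)(1-\theta).$$
Then
$$F_\lambda(p,q):=e^{(\lambda-1)D_\lambda(p,q)}-1=\int(p+q)\,g(\theta).$$
For integers $a,b\ge0$ we always write $j=a+b+2$ and
$$B_{ab}(\theta):=\tbinom{a+b}a\theta^a(1-\theta)^b,\quad G_{ab}(\theta):=(2\theta-1)^2B_{ab}(\theta).$$

\begin{lemma}\label{L1}
Let $m:=\lceil\lambda\rceil-2$. The weights $w_{ab}=w_{ab}(\lambda)$ defined by \eqref{defw} in the Appendix satisfy $0\le w_{ab}\le\lambda^2j^m$, $w_{00}>0$ and
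$$g(\theta)=\sum_{a,b\ge0}w_{ab}G_{ab}(\theta),\qquad\theta\in[0,1].$$
Moreover, with $\eta:=\min(\theta,1-\theta)$,
\begin{equation}\label{decay}
H_j(\theta):=\sum_{a+b=j-2}w_{ab}B_{ab}(\theta)\le C_\lambda\eta^{-m-1}e^{-\eta j/2}.
\end{equation}
\end{lemma}

\noindent Only the weights depend on $\lambda$. This is why all orders can be treated at once.

Let $\cP$ be a finite measurable partition of the output space, and let $p_i,q_i$ be the probabilities of cell $i$. Draw two independent $\Poi(n/2)$ variables and keep that many observations from the respective samples. If either variable exceeds $n$, we report the bound $0$. Let $N_i^+$ and $N_i^-$ count the retained $X$'s and $Y$'s in cell $i$, and put $N_i:=N_i^++N_i^-$. With $t_i:=n(p_i+q_i)/2$ and $\theta_i:=p_i/(p_i+q_i)$, our targets are
$$\Phi_{ab}:=\sum_it_iG_{ab}(\theta_i).$$

Give each $X$ the sign $+1$ and each $Y$ the sign $-1$. If $N_i\ge j$, let $U_{ab,i}$ be the average of
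$$\xi_1\xi_2\,\mathbf 1\{\text{exactly $a$ of }\xi_3,\dots,\xi_j\text{ equal }+1\}$$
over the signs $(\xi_1,\dots,\xi_j)$ of all ordered $j$-tuples of distinct observations in cell $i$. Otherwise put $U_{ab,i}=0$. This is a function of $(N_i^+,N_i^-)$, and given $N_i\ge j$ its mean is $G_{ab}(\theta_i)$.

Cells with fewer than $j$ observations are lost, and we recover part of this loss by reweighting the others. For integers $L\ge1$ let
$$\psi_L(t):=\frac{\sin^2\sqrt{Lt}}{Lt},\quad \pi_{j,L}(t):=\big(1-e^{-\frac t{j-1}}\psi_L(t)\big)^{j-1},$$
and let $\pi_{j,0}(t):=\PR(\Poi(t)\ge j-1)$. These functions are entire. Let $\omega_{j,L}(N)$ be the $N$-th derivative of $te^t\pi_{j,L}(t)$ at $0$, and define
$$T_{ab,L}:=\sum_i\omega_{j,L}(N_i)\,U_{ab,i}.$$
As $\pi_{j,L}$ vanishes to order $j-1$ at $0$, we have $\omega_{j,L}(N)=0$ for $N<j$. For Poisson counts it follows that
\begin{equation}\label{mean}
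\mu_{ab,L}:=\E T_{ab,L}=\sum_it_i\pi_{j,L}(t_i)G_{ab}(\theta_i)\le\Phi_{ab},
\end{equation}
because $0\le\pi_{j,L}\le1$ on $[0,\infty)$. A larger $L$ reduces the bias and raises the variance, but the sign of the bias never changes.

\subsection{Constructing lower bounds for $D_\lambda(p,q)$}\label{S32}

\noindent Let $\hat V$ be the number of cells with $N_i\ge2$. Define the margins
$$c_j:=\frac{2j^3}{\sqrt\alpha},\qquad e_{j,L}:=\frac{j^4e^{5j^2L}}{\sqrt\alpha}\Big(\sqrt{\hat V}+\frac2{\sqrt\alpha}\Big),$$
and set
\begin{align*}
Z_{ab}&:=\max_{L\ge0}\,(T_{ab,L}-e_{j,L})_+,\\
\hat\Phi_{ab}&:=\big(Z_{ab}-c_j\sqrt{Z_{ab}}\big)_+ .
\end{align*}
Our lower bound is
\begin{equation}\label{bound}
\hat\ell_\lambda:=\frac1{\lambda-1}\log\Big(1+\frac2n\sum_{a,b}w_{ab}(\lambda)\hat\Phi_{ab}\Big).
\end{equation}
Terms with $j>2n$ vanish, and by Lemma \ref{L2} below only finitely many $L$ can contribute. The only inputs besides the data are $\alpha$ and $\cP$. For discrete algorithms we take the partition into single outputs.

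\subsection{Theoretical guarantees}\label{S33}

\noindent The first result needs no assumption on the algorithm.

\begin{theorem}\label{T1}
For every output space, finite partition $\cP$, $n\ge1$ and $\alpha\in(0,1)$,
$$\inf_{p,q}\ \PR\big(\hat\ell_\lambda\le D_\lambda(p,q)\text{ for all }\lambda>1\big)\ge1-\alpha,$$
where the infimum runs over all pairs of distributions.
\end{theorem}

\noindent By conditioning, $\cP$ may also be learned from independent data. We turn to tightness. From now on $\lambda>1$, $R>1$, $\alpha\in(0,1/4]$ and $\bar\ve\in(0,\ve_R)$ are fixed.

\begin{assumption}[Discrete Densities]
The densities $p,q$ live on a set of $k\ge2$ elements and satisfy \eqref{ratio}. We denote this class by $\mathcal D_k$.
\end{assumption}

\noindent To state the rate, put
$$\nu:=\sqrt{\min(k,n)},\quad u:=n\ve+\nu,\quad\Lambda:=1+\log(u/\nu),$$
$$r_n(\ve,k):=\min\bigg\{1,\sqrt{\frac\ve n}+\frac1n\min\Big(\frac k{\log k},\sqrt{\frac{ku}\Lambda}\Big)\bigg\}.$$

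\begin{theorem}\label{T2}
There are $c,C>0$, depending only on $\lambda,R,\alpha,\bar\ve$, such that for all $n\ge1$, $k\ge2$ and $\ve\in[0,\bar\ve]$:
\begin{itemize}
\item[i)] The bound $\hat\ell_\lambda$ has resolution $Cr_n(\ve,k)$ at level $\ve$ on $\mathcal D_k$. Moreover, for each pair in $\mathcal D_k$, with probability at least $1-\alpha$,
\begin{equation}\label{gap}
0\le D_\lambda-\hat\ell_\lambda\le C\Big(\sqrt{\frac{D_\lambda}n}+\frac k{n\log k}\Big).
\end{equation}
\item[ii)] No bound that is valid on $\mathcal D_k$ has resolution $c\,r_n(\ve,k)$ at level $\ve$ on $\mathcal D_k$.
\end{itemize}
\end{theorem}

\noindent For $k\le n$ the optimal resolution is thus of order
$$\begin{cases}
k^{3/4}/n,& n\ve\le\sqrt k,\\[2pt]
\sqrt{\dfrac{k\ve}{n\log(en\ve/\sqrt k)}},&\sqrt k\le n\ve\le\frac k{\log k},\\[8pt]
k/(n\log k),&\frac k{\log k}\le n\ve\le\frac{k^2}{\log^2k},\\[2pt]
\sqrt{\ve/n},&\frac{k^2}{\log^2k}\le n\ve .
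\end{cases}$$
In the first two regimes, violations below the worst-case estimation error $k/(n\log k)$ can still be exposed. One statistic is optimal in all four regimes, although it uses neither $R$ nor $\ve$.

For continuous algorithms, let $s>0$ and $\bar s:=\lceil s\rceil-1$. The \emph{Nikol'ski class} $\mathcal N(s,M)$ consists of the densities on $\R^d$ whose weak derivatives of order $\bar s$ satisfy $\|\partial^vp(\cdot+z)-\partial^vp\|_2\le M|z|^{s-\bar s}$ for all $z$. It contains both the ordinary and the weak class of \cite{KAD}.

\begin{assumption}[Continuous Densities]
The densities $p,q$ belong to $\mathcal N(s,M)$ and satisfy \eqref{ratio}. For some $\gamma\in(0,\infty]$, the $L^\gamma$-norms of $|X_1|$ and $|Y_1|$ are at most $M$. We denote this class by $\mathcal C$.
\end{assumption}

\begin{theorem}\label{T3}
Let $\kappa:=\big(1+\frac ds+\frac d\gamma+\frac{d^2}{2s\gamma}\big)^{-1}$ and
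$$\Delta_n:=n^{-1/2}+(n\log n)^{-\kappa}.$$
There are $c,C>0$, independent of $n\ge3$, such that:
\begin{itemize}
\item[i)] If $s\le2$, a partition into equal cubes and one outer cell gives, for every pair in $\mathcal C$,
$$\PR\big(0\le D_\lambda-\hat\ell_\lambda\le C\Delta_n\big)\ge1-\alpha .$$
If $s>2$, this holds for a partition learned from half of the data, with $(n/\log n)^{-\kappa}$ in place of $(n\log n)^{-\kappa}$.
\item[ii)] Let $s>0$, $M\ge M_0(s,d,\gamma)$ and $\ve\in(0,\bar\ve]$ be fixed. For all large $n$, no bound that is valid on $\mathcal C$ has resolution $c\Delta_n$ at level $\ve$ on $\mathcal C$.
\end{itemize}
\end{theorem}

\noindent The partition in i) depends on $s,M,\gamma$. By Theorem \ref{T1}, wrong values can cost tightness but not validity. Finally, \eqref{ratio} can be replaced by RDP of a higher order.

\begin{corollary}\label{Cor}
For every $\zeta>0$ there is $\lambda'=\lambda'(\lambda,\zeta)$ with the following property. If \eqref{ratio} is replaced by $D_{\lambda'}(p,q),D_{\lambda'}(q,p)\le M'$, then parts i) of Theorems \ref{T2} and \ref{T3} hold with $Cn^\zeta$ in place of $C$. The constant now also depends on $\zeta$ and $M'$.
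\end{corollary}

\section{Examples}

\noindent We apply the theorems to the algorithms studied in \cite{KAD}. The statements are analytical, and we report no simulations.\\

\noindent\textbf{Additive Noise Mechanisms.} The Laplace Mechanism satisfies \eqref{ratio}, has all moments and has smoothness $s=3/2$ \cite{KAD}. The same holds for its subsampled version, which is a mixture of Laplace densities. With $d=1$ and $\gamma=4$ we get $\kappa=1/2$, so the gap is $\mathcal O(n^{-1/2})$. The Gaussian Mechanism, with or without subsampling, has finite divergences of all orders. Corollary \ref{Cor} gives the gap $\mathcal O(n^{-1/2+\zeta})$ for every $\zeta>0$.\\

\noindent\textbf{Randomized Response.} With $v$ users there are $k=2^v$ outputs. By \eqref{gap} the gap vanishes whenever $n\gg2^v/v$, which allows for far fewer runs than outputs.\\

\noindent\textbf{A perfectly private algorithm.} The bound of \cite{KAD} is $\tilde\ell=D_\lambda(\hat p,\hat q_\tau)-z\hat\sigma_n/\sqrt n$. Here $\hat p,\hat q$ are relative frequencies, $\hat q_\tau$ is a softmax of $\hat q$ and a floor $\tau$, $\hat\sigma_n^2$ is the delta-method variance estimate, and $z$ is the standard normal $(1-\alpha)$-quantile. We take $\tau=n^{-v}$ for a small $v>0$ and softmax parameter $1/\tau$, as permitted by Assumption 2 of that paper.

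\begin{proposition}\label{Prop}
If $p=q$ is uniform on $k\ge2$ points, then $\PR(\tilde\ell>D_\lambda(p,q))\to\PR(\chi^2_{k-1}>4z^2)$ as $n\to\infty$.
\end{proposition}

\noindent For $\alpha=0.05$ we have $4z^2\approx10.82$. The limit exceeds $\alpha$ for all $k\ge6$ and exceeds $0.9$ for $k=20$. Theorem 1 of \cite{KAD} therefore needs an additional condition that excludes pairs whose first-order variance vanishes. In \eqref{bound}, the margins $e_{j,L}$ cover the second-order fluctuations that remain at such pairs.

\section{Related work}

\noindent The closest work is \cite{KAD}, from which we take the problem and the two density models. Kong et al.\ \cite{Kong2023} obtain finite-sample validity by evaluating a bounded test function in a variational formula on fresh data. Kim, Varshney and Alabi \cite{Kim2026} prove nearly matching upper and lower bounds for estimating the variational objective over a parametric class of test functions. Deviation inequalities based on the variational formula are also given in \cite{Sreekumar2025}. Thus finite-sample validity alone is known. Our contribution is to combine it with optimal tightness for the divergence itself.

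Rates of the form $k/(n\log k)$ are known for point estimation of the Kullback--Leibler and $\chi^2$ divergences under a ratio bound \cite{HJW,Bu}. The rate $(n\log n)^{-s/(s+d)}$ for $s\le2$ is known for entropy \cite{HJWW}. See \cite{Krish,Berrett} for estimation of continuous R\'enyi divergences. These guarantees hold within the assumed class, whereas an auditor's bound should remain valid outside it. Polynomial bias correction and lower bounds by moment matching come from this literature \cite{JVHW,WuYang}. Our weights $\omega_{j,L}$ are in the spirit of the smoothed estimators of \cite{OSW}. What we add is an expansion and a correction that keep the bias one-sided for every pair.

Resolution at level $\ve$ is a tolerant two-sample testing problem. At $\ve=0$, Theorem \ref{T2} agrees with the rate for Hellinger closeness testing, found up to logarithms by Diakonikolas and Kane \cite{DK}. Our $T_{00,0}$ is essentially the statistic of \cite{CDVV}, and masking light outputs by heavier ones goes back to \cite{Batu}. A lower bound of $k/\log k$ samples for constant $\chi^2$-tolerance is shown in \cite{DKW}. Intermediate regimes were found, up to logarithms, for total variation by Canonne et al.\ \cite{CJKL} and for Gaussian sequence models by Kania et al.\ \cite{Kania}. We are not aware of an earlier determination of this trade-off for R\'enyi divergences.

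\section{Conclusion}

\noindent For discrete algorithms with bounded ratio, validity for all pairs and all orders costs only a constant factor in resolution, at every privacy level. The same holds at fixed levels for Nikol'ski densities with $s\le2$. For $s>2$ our bounds differ by at most a factor of order $(\log n)^{2\kappa}$. Our margins come from Chebyshev's inequality and are conservative, so practical use calls for sharper constants. The optimal dependence on $\alpha$, $\lambda$ and $R$ remains open.

\begin{thebibliography}{99}
\bibitem{Dwork2006} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{Mironov2017} I.~Mironov, ``R\'enyi differential privacy,'' in \emph{CSF}, 2017.
\bibitem{StatDP} Z.~Ding, Y.~Wang, G.~Wang, D.~Zhang, and D.~Kifer, ``Detecting violations of differential privacy,'' in \emph{CCS}, 2018.
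\bibitem{Sniper} B.~Bichsel, S.~Steffen, I.~Bogunovic, and M.~Vechev, ``DP-Sniper: Black-box discovery of differential privacy violations using classifiers,'' in \emph{S\&P}, 2021.
\bibitem{Askin2022} \"O.~Askin, T.~Kutta, and H.~Dette, ``Statistical quantification of differential privacy: A local approach,'' in \emph{S\&P}, 2022.
\bibitem{KAD} T.~Kutta, \"O.~Askin, and M.~Dunsche, ``Lower bounds for R\'enyi differential privacy in a black-box setting,'' arXiv:2212.04739.
\bibitem{Kong2023} W.~Kong, A.~Mu\~noz Medina, M.~Ribero, and U.~Syed, ``DP-Auditorium: a large scale library for auditing differential privacy,'' arXiv:2307.05608.
\bibitem{Kim2026} B.~D. Kim, L.~R. Varshney, and D.~Alabi, ``Optimal guarantees for auditing R\'enyi differentially private machine learning,'' arXiv:2605.21938.
\bibitem{vEH} T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, 2014.
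\bibitem{Sreekumar2025} S.~Sreekumar and K.~Kato, ``Deviation inequalities for R\'enyi divergence estimators via variational expression,'' arXiv:2508.09382.
\bibitem{HJW} Y.~Han, J.~Jiao, and T.~Weissman, ``Minimax rate-optimal estimation of divergences between discrete distributions,'' arXiv:1605.09124.
\bibitem{Bu} Y.~Bu, S.~Zou, Y.~Liang, and V.~V. Veeravalli, ``Estimation of KL divergence: Optimal minimax rate,'' arXiv:1607.02653.
\bibitem{HJWW} Y.~Han, J.~Jiao, T.~Weissman, and Y.~Wu, ``Optimal rates of entropy estimation over Lipschitz balls,'' \emph{Ann. Statist.}, 2020.
\bibitem{Krish} A.~Krishnamurthy, K.~Kandasamy, B.~P\'oczos, and L.~Wasserman, ``Nonparametric estimation of R\'enyi divergence and friends,'' in \emph{ICML}, 2014.
\bibitem{Berrett} T.~B. Berrett and R.~J. Samworth, ``Efficient functional estimation and the super-oracle phenomenon,'' \emph{Ann. Statist.}, 2023.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han, and T.~Weissman, ``Minimax estimation of functionals of discrete distributions,'' \emph{IEEE Trans. Inf. Theory}, 2015.
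\bibitem{WuYang} Y.~Wu and P.~Yang, ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{OSW} A.~Orlitsky, A.~T. Suresh, and Y.~Wu, ``Optimal prediction of the number of unseen species,'' \emph{PNAS}, 2016.
\bibitem{DK} I.~Diakonikolas and D.~M. Kane, ``A new approach for testing properties of discrete distributions,'' in \emph{FOCS}, 2016.
\bibitem{CDVV} S.-O. Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant, ``Optimal algorithms for testing closeness of discrete distributions,'' in \emph{SODA}, 2014.
\bibitem{Batu} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D. Smith, and P.~White, ``Testing closeness of discrete distributions,'' \emph{J. ACM}, 2013.
\bibitem{DKW} C.~Daskalakis, G.~Kamath, and J.~Wright, ``Which distribution distances are sublinearly testable?'' in \emph{SODA}, 2018.
\bibitem{CJKL} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li, ``The price of tolerance in distribution testing,'' in \emph{COLT}, 2022.
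\bibitem{Kania} L.~Kania, T.~Manole, L.~Wasserman, and S.~Balakrishnan, ``Testing imprecise hypotheses,'' arXiv:2510.20717.
\bibitem{Hoeffding} W.~Hoeffding, ``A class of statistics with asymptotically normal distribution,'' \emph{Ann. Math. Statist.}, 1948.
\end{thebibliography}

\appendix

\noindent Below, $c,C$ are positive constants that depend only on the fixed parameters of the statement being proved and may change between lines. We write $\asymp$ for equality up to such constants. Whenever $D_\lambda$ is bounded, $F_\lambda\asymp D_\lambda$, and differences of these two quantities are comparable as well.

\subsection{Details on the expansion}

\begin{proof}[Proof of Lemma \ref{L1}]
For $y,z\in[0,1)$ let
\begin{align*}
H(y,z):={}&\frac{\lambda(\lambda-1)}{(1-y)^{\lambda-1}}\int_0^1(1-\tau)\big(\tau y+(1-\tau)z\big)^m\\
&\times\big(1-(1-\tau)y-\tau z\big)^{\lambda-2-m}d\tau .
\end{align*}
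With $w_*:=\lambda(\lambda-1)/(m+2)!$, define the weights by
\begin{multline}\label{defw}
H(y,z)+w_*\big(1-(y+z)^m\big)\\=\sum_{a,b\ge0}w_{ab}\tbinom{a+b}ay^az^b .
\end{multline}
The exponents $1-\lambda$ and $\lambda-2-m$ are nonpositive. Hence the Taylor coefficients of $H$ are nonnegative and at most those of $\lambda(\lambda-1)(y+z)^m(1-y-z)^{-m-1}$. For $a+b=m$, the coefficient of $\binom may^az^b$ in $H$ equals $w_*\,a!\,(b+1)!\ge w_*$. It follows that $0\le w_{ab}\le\lambda^2j^m$ and $w_{00}=w_*$.

Taylor's formula shows that $r^\lambda-1-\lambda(r-1)$ equals
$$\lambda(\lambda-1)(r-1)^2\int_0^1(1-\tau)(1-\tau+\tau r)^{\lambda-2}d\tau .$$
Insert $r=\theta/(1-\theta)$ and multiply by $1-\theta$. At $(y,z)=(\theta,1-\theta)$ the two large brackets in $H$ coincide, so $g(\theta)=(2\theta-1)^2H(\theta,1-\theta)$. The extra term in \eqref{defw} vanishes there. This proves the expansion, the endpoints following by monotone convergence.

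Finally, evaluate \eqref{defw} at $(y,z)=(\theta,1-\theta)/(1-\eta/2)$. Both coordinates are at most $1-\eta/2$, so the left side is at most $C_\lambda\eta^{-m-1}$. The right side is at least $(1-\eta/2)^{2-j}H_j(\theta)$. This gives \eqref{decay}.
\end{proof}

\subsection{Properties of the estimators}

\noindent In the analysis we extend both samples to infinite sequences. All counts $N_i^\pm$ are then independent Poisson variables, and $N_i\sim\Poi(t_i)$.

\begin{lemma}\label{L2}
For $j\ge2$, $L\ge0$, $t\ge0$ and $N\ge0$:
\begin{itemize}
\item[i)] $t(1-\pi_{j,L}(t))\le j/\max(L,1)$;
\item[ii)] $\pi_{2,L}(t)\ge c\min(1,Lt)$ for an absolute constant $c$;
\item[iii)] $\omega_{j,0}(N)=N\mathbf 1\{N\ge j\}$ and
$$|\omega_{j,L}(N)-\omega_{j,0}(N)|\le e^{4j^2L}\mathbf 1\{N\ge2\}.$$
\end{itemize}
\end{lemma}

\begin{proof}
We have $te^t\pi_{j,0}(t)=\sum_{N\ge j}t^N/(N-1)!$, which identifies $\omega_{j,0}$. It also gives $t(1-\pi_{j,0}(t))=\E[N\mathbf 1\{N<j\}]\le j$ for $N\sim\Poi(t)$. Now let $L\ge1$. Bernoulli's inequality yields $1-\pi_{j,L}\le(j-1)\psi_L\le j/(Lt)$, and ii) follows from $\pi_{2,L}\ge1-\psi_L$.

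For iii) we may assume $N\ge j$. With $\sigma_l:=l/(j-1)$,
$$te^t(\pi_{j,L}(t)-1)=\sum_{l=1}^{j-1}\tbinom{j-1}l(-1)^l\,te^{(1-\sigma_l)t}\psi_L(t)^l .$$
The series of $\sin(v)/v$ is majorized coefficientwise by that of $e^v$. So the coefficient of $t^r$ in $\psi_L^l$ has modulus at most $(4l^2L)^r/(2r)!$. The $N$-th derivative of $t^{r+1}e^{(1-\sigma)t}$ at $0$ is
$$(r+1)!\tbinom N{r+1}(1-\sigma)^{N-r-1}\le(r+1)!\,\sigma^{-r-1},$$
since a binomial probability is at most one. Using $(r+1)!/(2r)!\le1/r!$ and summing over $r$ and $l$, we obtain
\begin{align*}
|\omega_{j,L}(N)-N|&\le\sum_{l}\tbinom{j-1}l\sigma_l^{-1}e^{4l^2L/\sigma_l}\\
&\le(j-1)2^{j-1}e^{4(j-1)^2L}\le e^{4j^2L}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{L3}
Let $V:=\E\hat V=\sum_i\PR(N_i\ge2)$. Then
\begin{align*}
\Var(T_{ab,0})&\le2j^2\Phi_{ab}+j^4V,\\
\Var(T_{ab,L}-T_{ab,0})&\le e^{8j^2L}V .
\end{align*}
\end{lemma}

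\begin{proof}
The cells are independent and $|U_{ab,i}|\le1$, so the second bound follows from Lemma \ref{L2} iii). For the first, fix a cell, drop the indices and put $\delta:=2\theta-1$, so that $G=\delta^2B$.

Given $N\ge j$, the signs are i.i.d.\ and $U$ is a U-statistic of order $j$. Let $\zeta_l\le1$ be the variance of the conditional mean of its symmetrized kernel given $l$ arguments. Hoeffding's formula \cite{Hoeffding} reads $\Var(U\mid N)=\sum_{l\ge1}\PR(|S\cap S'|=l)\zeta_l$, where $S,S'$ are independent uniform $j$-subsets of $\{1,\dots,N\}$.

The conditional mean given one sign $\xi$ is a convex combination of $\xi\delta B$ and $\delta^2\PR(E\mid\xi)$, where $E$ is the event in the kernel and $\PR(E)=B$. Both have second moment at most $G$, so $\zeta_1\le G$. Also $\PR(|S\cap S'|\ge1)\le j^2/N$ and $\PR(|S\cap S'|\ge2)\le\binom j2^2/\binom N2\le j^4/N^2$. Therefore
$$\E\Var(NU\mid N)\le j^2tG+j^4\PR(N\ge2).$$
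Furthermore $\E[NU\mid N]=G\,(N-N\mathbf 1\{N<j\})$ has variance at most $G^2(2t+2(j-1)t)\le j^2tG$. Adding both parts and summing over cells completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

\noindent\textbf{Step 1:} Let $\mathcal E$ be the event on which $V-\hat V\le2\sqrt{V/\alpha}$ and, for all $a,b$ and $L\ge1$, the variables $T_{ab,0}$ and $T_{ab,L}-T_{ab,0}$ lie within $j^2/\sqrt\alpha$ and $2^Lj^2/\sqrt\alpha$ standard deviations of their respective means. We have $\Var\hat V\le V$ and $\sum_{a,b}j^{-4}=\sum_{j\ge2}(j-1)j^{-4}<1/8$. Chebyshev's inequality gives
$$\PR(\mathcal E^c)\le\alpha\big(\tfrac14+\tfrac18+\tfrac1{24}\big)<\alpha/2 .$$
On $\mathcal E$ we have $\sqrt V\le\sqrt{\hat V}+2/\sqrt\alpha$. Hence, by Lemma \ref{L3},
$$|T_{ab,L}-\mu_{ab,L}|\le c_j\sqrt{\Phi_{ab}}+e_{j,L}\quad\text{for all }a,b,L\ge0.$$
\textbf{Step 2:} We claim that on $\mathcal E$, for all $a,b,L$,
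\begin{equation}\label{sandwich}
\mu_{ab,L}-2c_j\sqrt{\Phi_{ab}}-2e_{j,L}\le\hat\Phi_{ab}\le\Phi_{ab}.
\end{equation}
By \eqref{mean}, $Z_{ab}\le\Phi_{ab}+c_j\sqrt{\Phi_{ab}}$. If $Z_{ab}>\Phi_{ab}$, this gives $Z_{ab}-c_j\sqrt{Z_{ab}}\le\Phi_{ab}$. Otherwise the right inequality is immediate. For the left one, put $z:=(\mu_{ab,L}-c_j\sqrt{\Phi_{ab}}-2e_{j,L})_+$. Then $z\le Z_{ab}$ and $z\le\Phi_{ab}$. The map $y\mapsto(y-c_j\sqrt y)_+$ is nondecreasing, so $\hat\Phi_{ab}\ge z-c_j\sqrt{\Phi_{ab}}$.

\noindent\textbf{Step 3:} Let $F_\lambda^{\cP}\le F_\lambda$ denote the value of $F_\lambda$ for the cell probabilities. By Lemma \ref{L1} and \eqref{sandwich}, on $\mathcal E$,
$$\hat\Phi:=\sum w_{ab}\hat\Phi_{ab}\le\Phi:=\sum w_{ab}\Phi_{ab}=\frac n2F^{\cP}_\lambda .$$
Thus \eqref{bound} is at most $D_\lambda$, as is the fallback value $0$. The event $\mathcal E$ does not depend on $\lambda$, which proves the theorem.\hfill$\square$

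\subsection{Proof of Theorem \ref{T2}, part i)}\label{AppUp}

\noindent Write $W_1:=k/\log k$ and $W_2:=\sqrt{ku/\Lambda}$. Both are at least $1$. Since $D_\lambda\le\log R$, all claims are trivial for $n<8/\alpha$, and the claim on the resolution is trivial if $r_n=1$. For $n\ge8/\alpha$, a Poisson sample size exceeds $n$ with probability at most $4/n\le\alpha/2$. We work on the event that this does not happen and $\mathcal E$ holds. It has probability at least $1-\alpha$, and on it $\hat V\le\nu^2$.

Under \eqref{ratio} we have $\eta\ge1/(R+1)$, so $H_j(\theta_i)\le Ce^{-cj}$ by \eqref{decay}. Consequently
\begin{equation}\label{layers}
\sum_{a+b=j-2}w_{ab}\Phi_{ab}\le Ce^{-cj}\Phi_{00},\quad\Phi_{00}\asymp\Phi\asymp nD_\lambda .
\end{equation}

\noindent\textbf{Step 1:} We prove \eqref{gap}. Let $J:=\lceil C\log(e+\Phi)\rceil$ with $C$ large. By \eqref{layers}, the terms with $j>J$ contribute at most $1$ to $\Phi$. For $j\le J$ apply \eqref{sandwich} with $L_j:=\lfloor\log k/(40j^2)\rfloor$. Then
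$$\max(L_j,1)\ge\frac{\log k}{80j^2},\qquad e_{j,L_j}\le Cj^4k^{5/8}.$$
For fixed $j$, Lemma \ref{L2} i) and Cauchy--Schwarz give
\begin{align*}
\sum_{a+b=j-2}w_{ab}(\Phi_{ab}-\mu_{ab,L_j})&\le\frac{80j^3}{\log k}\sum_iH_j(\theta_i)\\
&\le Cj^3e^{-cj}W_1,\\
\sum_{a+b=j-2}w_{ab}\sqrt{\Phi_{ab}}&\le C\big(j^{m+1}e^{-cj}\Phi\big)^{1/2}.
\end{align*}
Summing over $j$ yields
$$\Phi-\hat\Phi\le C\big(W_1+\sqrt\Phi+J^{m+6}k^{5/8}\big).$$
Now $J^{m+6}\le C(1+\Phi)^{1/8}$. By Young's inequality the last term is at most $C(k^{5/6}+\sqrt{1+\Phi})$. As $k^{5/6}\le CW_1$, \eqref{gap} follows.

\noindent\textbf{Step 2:} Suppose that $W_1\le W_2$ and $D_\lambda-\ve\ge\Gamma r_n$ for a large constant $\Gamma$. Since $1/n\le r_n$, we have $\sqrt{D_\lambda/n}\le r_n+(D_\lambda-\ve)/\sqrt\Gamma$. The right side of \eqref{gap} is then smaller than $D_\lambda-\ve$, and so $\hat\ell_\lambda>\ve$.

\noindent\textbf{Step 3:} Suppose that $W_2<W_1$, that is, $u/\Lambda<k/\log^2k$. Since $\nu\ge1$ and $\Lambda\le2\sqrt{u/\nu}$, this gives $u/\nu\le Ck^2$ and thus $\Lambda\le C\log k$. It follows that $u\le Ck/\Lambda$, and hence $u\le CW_2$.

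We use only the term $a=b=0$, with $L:=\lceil\Lambda/20\rceil$. Then $e_{2,L}\le Ce^\Lambda\nu\le Cu$. Put $\phi_i:=t_i(2\theta_i-1)^2\le t_i$. Lemma \ref{L2} ii) and Cauchy--Schwarz show that
$$\mu_{00,L}\ge c\sum_i\frac{L\phi_i^2}{1+L\phi_i}\ge\frac{cL\Phi_{00}^2}{k+L\Phi_{00}}\ge c\Psi,$$
where $\Psi:=\min(\Phi_{00},\Lambda\Phi_{00}^2/k)$.

If $D_\lambda\ge\Gamma W_2/n$, then $\Phi_{00}\ge c\Gamma W_2$ and so $\Psi\ge c\Gamma u$. Note that $\Phi_{00}\le\sum t_i=n$. If $\Phi_{00}\le k$, then $\sqrt{\Phi_{00}}\le\nu\le u$. Otherwise $\sqrt{\Phi_{00}}=\sqrt\Psi$. In both cases \eqref{sandwich} gives $\hat\Phi_{00}\ge c\Gamma u$ for large $\Gamma$. Since $e^{(\lambda-1)\ve}-1\le Cu/n$ and $w_{00}>0$, we obtain $\hat\ell_\lambda>\ve$ for large $\Gamma$.\hfill$\square$

\subsection{Proof of Theorem \ref{T2}, part ii)}\label{AppLow}

\noindent A valid bound with resolution $\Delta$ at level $\ve$ yields a test of $D_\lambda\le\ve$ against $D_\lambda\ge\ve+\Delta$ with both error probabilities at most $1/4$. We call such a test \emph{successful}.

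\begin{lemma}\label{L4}
Let $c_0:=10^{-6}$. There are $c_1,c_2>0$ with the following property. Suppose that the integers $K\ge1000$, $L\ge0$ and the numbers $t_0>0$, $\beta\in[0,1/2]$ satisfy
\begin{gather*}
t_0\le c_0/(L+1),\qquad K\max(t_0,\beta)\le n,\\
KLt_0^2\le c_1n\ve,\qquad Kt_0^2e^{-L}\le c_0\max(1,\sqrt{\beta K}).
\end{gather*}
Then no test is successful on $\mathcal D_{2K+3}$ for $\Delta=c_2Kt_0/n$. If $\beta=0$, this remains true on the subclass where $\sum_{i\le2K}p_i^2$ and $\sum_{i\le2K}q_i^2$ are at most $Kt_0^2/n^2$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} We construct a signed measure $\varsigma$ with many vanishing moments. Write $[t]$ for the unit mass at $t$. For $L=0$ let $\varsigma:=[t_0]$. For $L\ge1$ take the nodes $\tau_0:=1/(400L)$ and $\tau_l:=l^2/(100L)$, $1\le l\le L$. Let $P_0,\dots,P_L$ be their Lagrange polynomials and put
$$\varsigma:=[t_0]-\sum_{l=0}^LP_l(t_0)(t_0/\tau_l)^2[\tau_l].$$
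Since $t_0<\tau_0$, we have $|P_l(t_0)|\le|P_l(0)|$. Wallis' product gives $|P_0(0)|\le\pi/2$, and for $l\ge1$
$$|P_l(0)|=\frac1{4l^2-1}\cdot\frac{2(L!)^2}{(L-l)!(L+l)!}\le\frac2{4l^2-1}.$$
Thus $\sum_l|P_l(t_0)|\le3$. For every $L\ge0$ it follows that
$$\int t^rd|\varsigma|\le4t_0^r\ \ (r=0,1,2),\quad\int t\,d\varsigma_-\le1200Lt_0^2 .$$
For $L\ge1$, the moment $\int t^rd\varsigma$ vanishes for $2\le r\le L+2$ by interpolation. For larger $r$ its modulus is at most $4t_0^2(L/100)^{r-2}$. Put $d_N:=\int e^{-t}t^N/N!\,d\varsigma$. Expanding $e^{-t}$ gives
\begin{align*}
S&:=\sum_{N\ge2}4^N|d_N|\le\sum_{r\ge2}\frac{5^r}{r!}\Big|\int t^rd\varsigma\Big|\\
&\le100t_0^2\sum_{l>L}\frac{(L/20)^l}{l!}\le100t_0^2e^{-L}.
\end{align*}
For $L=0$ the first line directly gives $S\le100t_0^2$.

\noindent\textbf{Step 2:} We define two priors. Take $K$ blocks of two outputs each, and one further output. Given $(t_i,\delta_i)_{i=1}^K$, assign the weights $t_i(1+\delta_i)/4$ and $t_i(1-\delta_i)/4$ to block $i$, and the weight $100n$ to the last output. Normalizing gives $p$. Replacing each $\delta_i$ by $-\delta_i$ gives $q$, with the same normalizing constant.

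Under prior 1 the $(t_i,\delta_i)$ are i.i.d., and their law is the sum of four parts:
\begin{itemize}
\item $t$ has measure $\varsigma_+/8$, and $\delta=\pm\delta_R$ with a fair sign;
\item $t$ has measure $\varsigma_-/8$, and $\delta=0$;
\item $t$ has measure $\beta e^{-t}dt$, and $\delta=0$;
\item the remaining mass is at $(0,0)$.
\end{itemize}
Prior 0 exchanges $\varsigma_+$ and $\varsigma_-$. All resulting pairs satisfy \eqref{ratio}. With $f(\delta):=F_\lambda(RR_\delta)$,
$$F_\lambda(p,q)=f(\delta_R)\,\frac{\sum_{i:\delta_i\ne0}t_i}{200n+\sum_it_i}.$$
Under prior 0, Markov's inequality shows that
$$F_\lambda\le F^{(0)}:=15f(\delta_R)KLt_0^2/n$$
with probability at least $0.95$. Under prior 1, $\E\sum t_i\le1.5n$, and the number of blocks with $t_i=t_0$ and $\delta_i\ne0$ is $Bin(K,1/8)$. By the inequalities of Markov and Chebyshev, with probability at least $0.96$ the sum is at most $200n$ and the count is at least $K/16$. In that case
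$$F_\lambda\ge F^{(1)}:=f(\delta_R)Kt_0/(6400n)\ge2F^{(0)}.$$
If $\beta=0$, then $\sum t_i^2\le10Kt_0^2$ with probability at least $0.95$ under either prior. This implies the additional constraint in the lemma.

\noindent\textbf{Step 3:} We show that the priors cannot be told apart. Suppose that we observe independent Poisson counts with the unnormalized weights as means. This amounts to two i.i.d.\ samples from $p$ and $q$ of Poisson size, and both sizes are at least $n$ with probability at least $0.97$.

The last output carries no information. In a block, give the sign $+1$ to $X$'s at the first output and $Y$'s at the second, and the sign $-1$ to the other observations. Given the signs, the sample labels are fair coins. So a block is equivalent to $N\sim\Poi(t)$ i.i.d.\ signs with mean $\delta$. The probabilities of a sequence $\xi_1,\dots,\xi_N$ under the two priors differ by
$$\frac{d_N}8\,2^{-N}\Big(\frac12\sum_{\delta=\pm\delta_R}\prod_{l=1}^N(1+\delta\xi_l)-1\Big).$$
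This is zero for $N\le1$ and at most $|d_N|/8$ in modulus otherwise. Hence the total variation distance for one block is at most $S$.

If $\beta>0$, the exponential part gives each sequence probability at least $\beta2^{-2N-1}$ under both priors. The $\chi^2$-divergence for one block is then at most $\sum_{N\ge2}8^Nd_N^2/\beta\le S^2/\beta$, and this also bounds the Kullback--Leibler divergence. By subadditivity and Pinsker's inequality, the total variation distance for all $K$ blocks is at most
$$\min\big(KS,S\sqrt{K/\beta}\big)\le100c_0 .$$
Suppose that a test of $F_\lambda\le F^{(0)}$ against $F_\lambda\ge F^{(1)}$ had errors at most $1/4$. Its two errors under the priors would add up to at most $0.5+0.06+0.05+0.04+0.1=0.75$. This is impossible, since they add up to at least $1-100c_0$.

\noindent\textbf{Step 4:} It remains to shift the threshold to $\ve$. Put $F^*:=e^{(\lambda-1)\ve}-1$, and fix $\varrho\in(0,1)$ with $(1-\varrho)f(\delta_R)\ge e^{(\lambda-1)\bar\ve}-1$. For small $c_1$ we have $F^{(0)}\le F^*$. Hence some $\delta\in[0,\delta_R]$ solves $(1-\varrho)f(\delta)=F^*-\varrho F^{(0)}$.

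Mix each pair above, with weight $\varrho$, with $RR_\delta$ on two new outputs. Samples from the mixture can be simulated from samples of the pair, and the mixture has the value $(1-\varrho)f(\delta)+\varrho F_\lambda(p,q)$. This is at most $F^*$ under the null hypothesis and at least $F^*+\varrho F^{(1)}/2$ under the alternative. The lemma follows.
\end{proof}

\noindent We now prove part ii). The function $f(\delta)=g(\frac{1+\delta}2)+g(\frac{1-\delta}2)$ has $f(0)=f'(0)=0$ and $f''\asymp1$ on $[0,\delta_R]$, because
\begin{equation}\label{second}
g''(\theta)=\lambda(\lambda-1)\theta^{\lambda-2}(1-\theta)^{-\lambda-1}.
\end{equation}
Choose $\delta\asymp\sqrt\ve$ with $D_\lambda(RR_\delta)=\ve$, and let $\delta':=\delta+c/\sqrt n\le\delta_R$. The Kullback--Leibler divergence between the corresponding experiments is at most $Cn(\delta'-\delta)^2$, which is small for small $c$. Hence no test is successful for
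\begin{equation}\label{twopoint}
\Delta=c\big(\sqrt{\ve/n}+1/n\big).
\end{equation}

It remains to exclude $\Delta=cW/n$, where $W:=\min(n,W_1,W_2)$. For $k<2003$ this follows from \eqref{twopoint}. Otherwise apply Lemma \ref{L4} with
$$K:=\lfloor(k-3)/2\rfloor,\quad\beta:=\min(\tfrac12,n/K),\quad t_0:=c_3W/k,$$
where $c_3$ is small. Then $\sqrt{\beta K}\asymp\nu$, $Kt_0\le n$, $t_0\le c_3/\log k$ and $Kt_0^2\le c_3^2u/\Lambda$.

If $n\ve\le\nu$, take $L=0$ and note that $Kt_0^2\le2c_3^2\nu$. If $n\ve>\nu$, take $L:=\lceil\min(\Lambda,\log k)\rceil$. Then $KLt_0^2\le2c_3^2u\le4c_3^2n\ve$. Moreover, $Kt_0^2e^{-L}$ is at most $c_3^2\nu$ if $\Lambda\le\log k$, and at most $t_0^2\le c_3^2$ otherwise. In every case the conditions of the lemma hold, and $Kt_0\asymp W$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

\noindent We first show that nonnegativity controls the increments of $\sqrt p$, even where $p$ vanishes.

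\begin{lemma}\label{L5}
If $p\in\mathcal N(s,M)$ with $s\le2$, then
$$\big\|(\sqrt{p(\cdot+z)}-\sqrt p)^2\big\|_2\le C|z|^s .$$
\end{lemma}

\begin{proof}
For $s\le1$ use $(\sqrt a-\sqrt b)^2\le|a-b|$. For $s>1$ put $\square_zp(y):=p(y+2z)-2p(y+z)+p(y)$. Integrating increments of the gradient gives $\|\square_zp\|_2\le C|z|^s$. Let $Q_z:=\sup_{i\ge0}4^{-i}|\square_{2^iz}p|$.

We have $\|Q_z\|_2\le C|z|^s$. For $s<2$ this follows by bounding the supremum by a sum. For $s=2$, the second weak derivatives of $p$ are in $L^2$, and $Q_z$ is at most twice the one-sided Hardy--Littlewood maximal function of $|(z\cdot\nabla)^2p|$ in direction $z$. That maximal operator is bounded on $L^2$.

Suppose that $p(y+z)=(1-\delta)p(y)$ with $\delta\in(0,1]$. Telescoping gives, for $l\ge1$,
\begin{align*}
\delta p(y)&=\frac{p(y)-p(y+2^lz)}{2^l}+\sum_{i<l}\frac{\square_{2^iz}p(y)}{2^{i+1}}\\
&\le2^{-l}p(y)+2^{l-1}Q_z(y).
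\end{align*}
Choosing $2/\delta\le2^l<4/\delta$ yields $\delta^2p(y)\le4Q_z(y)$. As $1-\sqrt{1-\delta}\le\delta$, and by symmetry in the opposite case,
$$(\sqrt{p(y+z)}-\sqrt{p(y)})^2\le4Q_z(y)+4Q_{-z}(y+z).$$
Taking $L^2$-norms proves the lemma.
\end{proof}

\noindent\textbf{Step 1:} On each cell, $\theta_i$ is the $(p+q)$-weighted mean of $\theta$. Expand $g$ around $\theta_i$. The linear term integrates to zero, and $g''$ is bounded under \eqref{ratio}. Hence
\begin{equation}\label{binning}
F_\lambda-F_\lambda^{\cP}\le C\int(p+q)(\theta-\theta_*)^2
\end{equation}
for every function $\theta_*$ that is constant on cells.

For $x\in(0,1)$ put $\rho:=x^{-1/\gamma}$ and $h:=(x\rho^{-d/2})^{1/s}$. Let $\Omega$ be a union of $k\asymp(\rho/h)^d=x^{1-1/\kappa}$ grid cubes of side $h$ that covers the closed ball of radius $M\rho$. By Markov's inequality, $\int_{\Omega^c}(p+q)\le2x$. The volume of $\Omega$ satisfies $|\Omega|^{1/2}h^s\le Cx$.

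\noindent\textbf{Step 2:} Let $s\le2$ and $x:=(n\log n)^{-\kappa}$. Let $\cP$ consist of the cubes and $\Omega^c$. With $v:=(\sqrt p,\sqrt q)$, the function $\theta$ is the square of the first coordinate of $v/|v|$. Therefore
$$|v(y)|^2(\theta(y)-\theta(y'))^2\le16|v(y)-v(y')|^2 .$$
On each cube take $\theta_*=\theta(y')$ and average over $y'$ in that cube. By Cauchy--Schwarz and Lemma \ref{L5}, $F_\lambda-F_\lambda^{\cP}$ is at most
$$Cx+\frac C{h^d}\int_{[-h,h]^d}\int_\Omega|v(y+z)-v(y)|^2dy\,dz\le Cx .$$
The cell probabilities inherit \eqref{ratio}. Also $k\asymp xn\log n$ and $\log k\asymp\log n$, so $k/(n\log k)\asymp x$. Now \eqref{gap} proves i) for $s\le2$.

\noindent\textbf{Step 3:} Let $s>2$ and $x:=(n/\log n)^{-\kappa}$. On each cube, let $\tilde p,\tilde q$ be the $L^2$-projections of $p,q$ onto polynomials of degree at most $\bar s$. Applying Poincar\'e's inequality $\bar s$ times and then the Nikol'ski condition gives $\|p-\tilde p\|_{L^2(\Omega)}\le Ch^s$, and likewise for $q$.

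Put $\tilde\theta:=\tilde p_+/(\tilde p_++\tilde q_+)$, with the value $1/2$ outside $\Omega$ and where the quotient is undefined. On $\Omega$ we have $(p+q)|\theta-\tilde\theta|\le|p-\tilde p|+|q-\tilde q|$. Hence $\int(p+q)(\theta-\tilde\theta)^2\le Cx$. In an orthonormal basis the coefficients of $\tilde p,\tilde q$ are $\mathcal O(h^{-d/2})$, and rounding them to multiples of $n^{-C}$ preserves this bound. So $\tilde\theta$ can be taken from a fixed finite class $\Theta$ with $\log|\Theta|\le Ck\log n\le Cnx$.

From the first halves of the samples, form $\lfloor n/2\rfloor$ i.i.d.\ labeled points: a fair coin selects the next $X$ (label $1$) or the next $Y$ (label $0$). The design density is $(p+q)/2$ and the regression function is $\theta$. Let $\hat\theta$ be the least squares estimator over $\Theta$. For each candidate, the excess squared loss relative to $\theta$ is bounded and has variance at most four times its mean. Bernstein's inequality and a union bound give
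$$\int(p+q)(\theta-\hat\theta)^2\le C\big(x+\log(4|\Theta|/\alpha)/n\big)\le Cx$$
with probability at least $1-\alpha/2$.

Let $\cP$ consist of the preimages under $\hat\theta$ of $\lceil n^{1/4}\rceil$ equal subintervals of $[0,1]$. By \eqref{binning}, $F_\lambda-F_\lambda^{\cP}\le C(x+n^{-1/2})$. Applying \eqref{gap} to the second halves, with $\alpha/2$ in place of $\alpha$, completes the proof of i).

\noindent\textbf{Step 4:} For ii), replace each output of a discrete pair by a smooth density, using disjoint supports. This preserves $D_\lambda$ and \eqref{ratio}, and the new samples can be simulated from the old ones. With two fixed densities, \eqref{twopoint} gives the term $n^{-1/2}$.

For the other term let $x:=(n\log n)^{-\kappa}$, and use Lemma \ref{L4} with $K:=\lceil(\rho/h)^d\rceil$, $\beta:=0$, $L:=\lceil\log K\rceil$ and $t_0:=c_0/(L+1)$. Then $Kt_0\asymp nx$, and all conditions hold for large $n$. Replace the last three outputs by fixed smooth densities with compact support. Replace the first $2K$ by translates of one smooth density rescaled to a cube of side $h$, all within a ball of radius $C\rho$.

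It remains to check membership in $\mathcal C$. Let $p^\circ$ be the part of $p$ on the small cubes. We have $\sum_{i\le2K}p_i^2\le Cx^2/K$. Thus $\int p^\circ\le Cx$, and the moment condition holds by the choice of $\rho$. A derivative of order $l\le\bar s+1$ satisfies
$$\|\partial^vp^\circ\|_2^2\le Ch^{-d-2l}x^2/K\le Ch^{2(s-l)}.$$
So the increments of the derivatives of order $\bar s$ have norm at most $C\min(h^{s-\bar s},|z|h^{s-\bar s-1})\le C|z|^{s-\bar s}$. The same holds for $q$. Hence all these pairs belong to $\mathcal C$ if $M\ge M_0$, and no test is successful for $\Delta=cx$.\hfill$\square$

\subsection{Proof of Corollary \ref{Cor}}

\noindent Let $J:=\lceil n^{\zeta/(2m+12)}\rceil+1$ and $l:=\lceil(2m+12)/\zeta\rceil$, so that $J^{-l}\le1/n$. Put $\lambda':=l+m+4$. The assumption gives $D_\lambda\le M'$ and $\int(p+q)\eta^{-(l+m+3)}\le C$. By Jensen's inequality the latter also holds for cell probabilities. Apart from bounding $D_\lambda$, condition \eqref{ratio} entered the upper bounds only through the decay of $H_j$ and through \eqref{binning}. We replace both.

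By \eqref{decay}, $\sum_{j>J}H_j\le C\eta^{-(l+m+2)}J^{-l}$. Hence the terms with $j>J$ contribute at most $C$ to $\Phi$. For $j\le J$ we use $H_j\le\lambda^2j^m$. Step 1 of Appendix \ref{AppUp} then gives \eqref{gap} with an extra factor $J^{m+6}$, and Step 2 goes through with $\Gamma=CJ^{2m+12}\le Cn^\zeta$. Step 3 goes through with the same $\Gamma$, because $\Phi\le CJ^{m+1}\Phi_{00}+C$.

By \eqref{second}, $g''\le C\eta^{-m-3}$. Split the Taylor remainder behind \eqref{binning} according to whether both $\theta$ and $\theta_i$ lie in $[1/J,1-1/J]$. This gives \eqref{binning} with an extra factor $J^{m+3}$ and an additive error $CJ^{-l}\le C/n$. Our bounds on the integral in \eqref{binning} did not use \eqref{ratio}, so the corollary follows.\hfill$\square$

\subsection{Proof of Proposition \ref{Prop}}

\noindent With probability tending to one, all $\hat q_i$ exceed $1/(2k)$. The softmax then differs from $\hat q_i$, and its derivative differs from $1$, by $\mathcal O(e^{-cn^v})$. Put $\hat r:=\hat p/\hat q$. Up to errors of that size, the variance estimator of \cite{KAD} is
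$$\hat\sigma_n^2=\frac{\lambda^2\Var_{\hat p}(\hat r^{\lambda-1})+(\lambda-1)^2\Var_{\hat q}(\hat r^\lambda)}{(\lambda-1)^2(\sum_i\hat q_i\hat r_i^\lambda)^2}.$$
By the multinomial central limit theorem, $\hat r-1=\mathcal O_P(n^{-1/2})$, and $S_n:=\frac n2\sum_i\hat q_i(\hat r_i-1)^2$ converges in law to $\chi^2_{k-1}$. Expanding around $\hat r=1$ gives $nD_\lambda(\hat p,\hat q_\tau)=\lambda S_n+o_P(1)$ and $n\hat\sigma_n^2=4\lambda^2S_n+o_P(1)$. Hence
$$n\tilde\ell=\lambda\sqrt{S_n}\big(\sqrt{S_n}-2z\big)+o_P(1).$$
Since $D_\lambda(p,q)=0$, the claim follows.\hfill$\square$

\end{document}
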